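# Minimax Risk Bounds for Infinitely Divisible Distributions without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many small jumps are needed to guarantee that an infinitely divisible distribution on $\mathbb R^K$ with zero Gaussian component can be learned at a nearly parametric rate. Let $h(r)$ be the smallest eigenvalue of the covariance of the jumps of length at most $r$, divided by $r^2$, and assume an exponential moment. If $h\ge a$ at all small scales, the risks of all bounded Lipschitz losses can be estimated simultaneously at the rate $N^{-1/2+\ln(8K)/a+o(1)}$, although the distribution may have no density. For $K\ge3$, the minimax exponent falls short of $1/2$ by an amount of exact order $\min\{1,(\ln K)/a\}$. Hence a lower bound on $h$ guarantees the rate $N^{-1/2+o(1)}$ if and only if it tends to infinity, while the empirical risk then converges at the rate $N^{-1/K+o(1)}$. For the class of all bounded measurable losses, the critical size of $h$ is $\ln\ln(1/r)$, and we find the exact minimax exponent at this scale.

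## 1 Introduction

Infinitely divisible (ID) distributions are the laws of the increments of Lévy processes. They include the Poisson, Gamma and stable laws, and they are common models for financial returns and image statistics. Zhang and Tao (2011) asked whether learning from an ID distribution with zero Gaussian component is faster than learning from a generic distribution.

Let $\mathbf z_1,\dots,\mathbf z_N$ be independent samples from a distribution $\mu$ on $\mathbb R^K$. The expected and empirical risks of a loss function $f$ are
$$\mathrm Ef:=\int f\,d\mu\qquad\text{and}\qquad \mathrm E_Nf:=\frac1N\sum_{n=1}^Nf(\mathbf z_n).$$
Given an estimate $\widehat{\mathrm E}f$ of $\mathrm Ef$, a risk bound for a class $\mathcal F$ controls $\sup_{f\in\mathcal F}|\widehat{\mathrm E}f-\mathrm Ef|$. A minimizer of $\widehat{\mathrm E}f$ over any subclass of $\mathcal F$ has excess risk at most twice this quantity. We consider the class $\mathcal L$ of all $1$-Lipschitz functions $\mathbb R^K\to[0,1]$ and the class $\mathcal B$ of all Borel functions $\mathbb R^K\to[0,1]$.

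Zhang and Tao (2011) derived covering number bounds for Lipschitz losses from an inequality of Houdré (2002), and proposed the rate exponent $1/1.3$ in place of $1/2$. Their Theorem 5.2 only concerns deviations above a fixed level, and the central limit theorem excludes any rate faster than $N^{-1/2}$ for the empirical risk of a single nondegenerate loss. The room for improvement lies in large classes. For $K\ge3$, the generic rate over $\mathcal L$ is $N^{-1/K}$ (Dudley, 1969; Fournier and Guillin, 2015), and over $\mathcal B$ there is no generic rate.

Known improvements for full-dimensional distributions use smoothness of the density (Niles-Weed and Berthet, 2022). For ID distributions, smoothness follows from lower bounds on the function $h$ above, which we call the activity. In dimension one, Kallenberg's condition $h(r)/\ln(1/r)\to\infty$ gives a smooth density (Kallenberg, 1981; Knopova and Schilling, 2013). The closest statistical work is that of Duval *et al.* (2024). They obtain nearly parametric rates for the density in dimension one when $h(r)\ge cr^{-\alpha}$ with $\alpha>0$.

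In this paper, we show that far less activity suffices, and we prove lower bounds that locate the thresholds.

- If $h\ge a$, the rate over $\mathcal L$ is $N^{-1/2+\ln(8K)/a+o(1)}$ or faster. Activity of order $\ln K$ is necessary and sufficient to keep the minimax exponent bounded away from zero as the dimension grows.
- If $h(r)\to\infty$, however slowly, the rate over $\mathcal L$ is $N^{-1/2+o(1)}$. For $K\ge3$, no bounded lower bound on $h$ suffices.
- If $h(r)\ge(\beta/\kappa)\ln\ln(e/r)$, where $\kappa=4.875\ldots$ is explicit, the minimax exponent over $\mathcal B$ is exactly $\max\{0,\frac12-\frac1{2\beta+1}\}$ in every dimension.

One estimator attains all the upper bounds without knowing $h$. It thresholds the empirical characteristic function, as in Ammous *et al.* (2024) and Duval *et al.* (2024). The new ingredient is that the characteristic function of an ID distribution with enough activity is sparse, even when it does not decay. Fourier sparsity was used earlier by Diakonikolas *et al.* (2016) to learn sums of bounded integer variables. Scale-by-scale gains from independent factors also appear in the study of self-similar measures (Kittle, 2021).

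Section 2 defines the classes of distributions. Section 3 presents two sparsity inequalities, and Section 4 gives the risk bounds. Section 5 studies their optimality. The proofs are in Section 6, and Section 7 concludes.

## 2 Infinitely Divisible Distributions

We refer to Sato (1999) for background. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. Let $\mu$ be ID with zero Gaussian component, Lévy measure $\nu$ and characteristic function $\phi$. The Lévy–Khintchine formula gives
$$|\phi|=e^{-\Psi},\qquad \Psi(\xi):=\int\big(1-\cos\langle\xi,u\rangle\big)\,\nu(du).$$
Let $\Psi_A$ be the same integral over a Borel set $A$. We use three standard facts:

- $e^{-s\Psi_A}$ is a positive characteristic function for every $s>0$.
- $\sqrt{\Psi_A}$ is even and subadditive.
- $1-\cos x\le x^2/2$ for all $x$, and $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$.

**Definition 2.1** *The activity of $\mu$ at scale $r$ is*
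$$h(r):=r^{-2}\min_{|\theta|=1}\langle\Sigma(r)\theta,\theta\rangle,\qquad \Sigma(r):=\int_{|u|\le r}uu^T\nu(du).$$

This is a directional, scale-dependent form of the ratio $V/R^2$ in Zhang and Tao (2011). In dimension one, $h(r)\to\infty$ is the condition of Asmussen and Rosiński (2001) for the normal approximation of small jumps.

**Definition 2.2** *Let $H:(0,1]\to[0,\infty)$ be nonincreasing. The class $\mathcal P(H,M)$ consists of the ID distributions on $\mathbb R^K$ with zero Gaussian component such that $h\ge H$ on $(0,1]$ and $\mathrm Ee^{|\mathbf z|/2}\le M$.*

**Example 2.3** Let $u_j=2\pi2^{-j}$. Let $q_a$ be the symmetric ID distribution with zero Gaussian component whose Lévy measure has mass $3a/2$ at each point $\pm u_je_i$, for $j\ge1$ and $1\le i\le K$. If $u_j\le r<2u_j$, then $\Sigma(r)=4au_j^2I$. Thus $h\ge a$ on $(0,1]$. Moreover,
$$\Psi(\xi)\le6a\sum_{i,j}|\sin(\pi2^{-j}\xi_i)|.$$
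The right side is subadditive, and it is at most $6\pi a$ at each point $2^le_i$. Therefore, for $\xi\in\mathbb Z_{\ge0}^K$,
$$\Psi(\xi)\le6\pi a\times(\text{total number of binary ones in }\xi_1,\dots,\xi_K).\tag{1}$$
In particular $\phi$ does not tend to zero, so $q_a$ has no density, however large $a$ is.

Throughout, $K$ is fixed. The constants $c,C$ and the $o(1)$ terms may depend on $K$, $H$ and $M$, but not on the distribution in the class.

## 3 Sparsity Inequality

We measure the sparsity of $\phi$ by
$$I_s(T):=\int_{|\xi|\le T}|\phi(\xi)|^s\,d\xi .$$
The set $\{|\xi|\le T:|\phi(\xi)|\ge\varepsilon\}$ has volume at most $\varepsilon^{-s}I_s(T)$, so bounds for small $s$ are the most useful.

**Theorem 3.1** *Assume that $h\ge a>0$ on $(0,r_0]$, and let $s=4\ln(8K)/a$. Then, for all $T\ge1/r_0$,*
$$I_s(T)\le2(2/r_0)^K\,r_0T .$$

The trivial bound grows like $T^K$. For bounded losses we need a second inequality, with an exact constant in the exponent. Define
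$$\kappa:=2\int_0^{2\pi}\frac{1-\cos x}{x}\,dx=4.875\ldots,\qquad H_\beta(r):=\frac\beta\kappa\ln\ln\frac er .$$

**Theorem 3.2** *Assume that $h\ge H$ on $(0,1]$, with $H$ nonincreasing. Let $s>0$, $T\ge2\pi$ and $y=s\kappa H(2\pi/T)$. Then*
$$I_s(2T)-I_s(T)\le C_K(1+y)^{K/2}e^{-y}\,I_s(T),$$
*where $C_K$ depends only on $K$.*

**Corollary 3.3** *If $h\ge H_\beta$ on $(0,1]$ and $s\beta>1$, then for all $J\ge3$,*
$$\int|\phi|^s\,d\xi\le C,\qquad \int_{|\xi|>2^J}|\phi|^s\,d\xi\le CJ^{1-s\beta}(\ln J)^{K/2},$$
*where $C$ depends only on $K,s,\beta$. In particular, $\mu$ has a square integrable density if $\beta>1/2$.*

## 4 Risk Bound for Infinitely Divisible Distribution

For $N\ge3$, define
$$\phi_N(\xi):=\frac1N\sum_{n=1}^Ne^{i\langle\xi,\mathbf z_n\rangle},\qquad \tau(\xi):=4\sqrt{\frac{(K+1)\ln\big(N(1+|\xi|)\big)}N},\qquad \widetilde\phi:=\phi_N\mathbf 1_{|\phi_N|\ge\tau}.$$
The function $\widetilde\phi$ is Hermitian and has compact support. Let $\widetilde p$ be its inverse Fourier transform, which is real, and let $\chi(x):=\min\{1,(2\ln N+1-|x|)_+\}$. We define $\widehat{\mathrm E}f$ as the point of $[0,1]$ nearest to $\int f\chi\widetilde p\,dx$.

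**Theorem 4.1** *Assume that $H(r_0)\ge a>0$ for some $r_0\in(0,1]$. For every $\mu\in\mathcal P(H,M)$,*
$$\mathrm E\sup_{f\in\mathcal L}\big|\widehat{\mathrm E}f-\mathrm Ef\big|\le C(\ln N)^{(K+1)/2}\,N^{-\frac12+\frac{\ln(8K)}a},$$
*where $C$ depends only on $K,M,r_0$.*

For $\lambda$-Lipschitz losses with range $[A,B]$, rescaling multiplies the bound by $\max\{\lambda,B-A\}$. The next result requires no regularity of the losses, so it covers classification by arbitrary measurable rules.

**Theorem 4.2** *Let $\beta>1/2$. Uniformly over $\mu\in\mathcal P(H_\beta,M)$,*
$$\mathrm E\sup_{f\in\mathcal B}\big|\widehat{\mathrm E}f-\mathrm Ef\big|\le N^{-\frac12+\frac1{2\beta+1}+o(1)} .$$

## 5 Asymptotic Convergence

We now compare these bounds with the minimax risk
$$\mathcal R_N(\mathcal F,H):=\inf_{\check{\mathrm E}}\ \sup_{\mu\in\mathcal P(H,M)}\mathrm E\sup_{f\in\mathcal F}\big|\check{\mathrm E}f-\mathrm Ef\big|,$$
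where the infimum is over all estimators. In this section, $M$ is fixed and exceeds a constant that depends only on $K$ and $H$.

**Theorem 5.1** *Let $K\ge3$ and $H\equiv a>0$. Then $\mathcal R_N(\mathcal L,H)\ge N^{-1/2+\gamma-o(1)}$, where*
$$\gamma=\max\left\{\frac{\ln(K/4)}{24\pi a+2\ln K},\ \frac{(1-2/K)\ln2}{24\pi a+2\ln2}\right\}\ge c_0\min\Big\{1,\frac{\ln K}a\Big\}$$
*and $c_0>0$ is an absolute constant.*

Theorems 4.1 and 5.1 determine the gap between the minimax exponent and $1/2$ up to absolute constants. If $a\ge4\ln(8K)$, the exponent is at least $1/4$ in every dimension. If $a=o(\ln K)$, it tends to zero as $K\to\infty$.

**Corollary 5.2** *Let $K\ge3$. Then $\mathcal R_N(\mathcal L,H)\le N^{-1/2+o(1)}$ if and only if $H(r)\to\infty$ as $r\to0$.*

**Proof.** If $H$ is unbounded, Theorem 4.1 applies with every $a$. If $H\le a$, then $\mathcal P(H,M)\supset\mathcal P(a,M)$ and Theorem 5.1 applies. ■

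For bounded losses, the exponent can be found exactly.

**Theorem 5.3** *For every $K\ge1$ and $\beta>0$,*
$$\lim_{N\to\infty}\frac{-\ln\mathcal R_N(\mathcal B,H_\beta)}{\ln N}=\max\Big\{0,\ \frac12-\frac1{2\beta+1}\Big\}.$$

The empirical risk does not share these gains.

**Proposition 5.4** *If $h(r)\to\infty$ as $r\to0$, then for every realization of the sample,*
$$\sup_{f\in\mathcal L}|\mathrm E_Nf-\mathrm Ef|\ge N^{-1/K-o(1)}.$$

## 6 Proofs of Main Results

### 6.1 Positive Definiteness

Both sparsity inequalities rest on the following lemma. Part (a) is a classical argument of Wiener. Part (b) is the argument used for Gaussian measures on lattices (Banaszczyk, 1995).

**Lemma 6.1** *Let $g$ be a nonnegative characteristic function on $\mathbb R^K$.*

*(a) For every centered ellipsoid $E$, every $L\ge1$ and every $\eta$, we have $\int_{\eta+LE}g\le(10L)^K\int_Eg$.*

*(b) Let $Q$ be positive definite, and let $\xi$ have density proportional to $g(\xi)e^{-\langle Q\xi,\xi\rangle/2}$. Then, for $t>0$,*
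$$\Pr\{|\langle\xi,u\rangle|>t\}\le2\exp\left\{-\frac{t^2}{2\langle Q^{-1}u,u\rangle}\right\}.$$

**Proof.** Write $g(\xi)=\mathrm Ee^{i\langle\xi,Y\rangle}$. If $k$ is real and integrable and its Fourier transform $\widehat k$ is nonnegative, then
$$\int g(\xi+\eta)k(\xi)\,d\xi=\mathrm Ee^{i\langle\eta,Y\rangle}\widehat k(Y)\le\int gk\,d\xi.\tag{2}$$
For (a), take $k=\mathbf 1_{E/2}*\mathbf 1_{E/2}/\mathrm{vol}(E/2)$. It satisfies $2^{-K}\mathbf 1_{E/2}\le k\le\mathbf 1_E$, and $\eta+LE$ is covered by $(5L)^K$ translates of $E/2$.

For (b), complete the square and apply (2) with $k(\xi)=e^{-\langle Q\xi,\xi\rangle/2}$. This gives $\mathrm Ee^{\langle v,\xi\rangle}\le e^{\langle Q^{-1}v,v\rangle/2}$ for all $v$, and Markov's inequality finishes the proof. ■

### 6.2 Proofs of Theorem 3.1, Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.1.** We replace the jumps by a Gaussian term, one dyadic shell at a time, starting from the smallest. The factor $\ln K$ arises much as it does in the bound of Micciancio and Regev (2007) for the smoothing parameter of a lattice. For $r\le r_0$, define
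$$Z(r):=\int\exp\Big\{-\frac s{\pi^2}\langle\Sigma(r)\xi,\xi\rangle-s\Psi_{\{|u|>r\}}(\xi)\Big\}d\xi .$$
We claim that $Z(r)\le2Z(2r)$ whenever $2r\le r_0$.

Let $A=\{r<|u|\le2r\}$ and $S=\int_Auu^T\nu(du)$, and let $S^+$ be the pseudo-inverse of $S$. Let $\xi$ be random, with density proportional to the integrand of $Z(r)$. Apply Lemma 6.1(b) with $Q=2s\Sigma(r)/\pi^2$. For $u\in A$ we have $\langle Q^{-1}u,u\rangle\le2\pi^2/(sa)$, so
$$\Pr\{|\langle\xi,u\rangle|>\pi\}\le2e^{-sa/4}=\frac1{4K}.$$
Since $\int_A\langle S^+u,u\rangle\,\nu(du)=\operatorname{rank}S\le K$, the variable
$$W(\xi):=\int_A\mathbf 1_{|\langle\xi,u\rangle|>\pi}\,\langle S^+u,u\rangle\,\nu(du)$$
has mean at most $1/4$. Thus $W\le1/2$ with probability at least $1/2$.

Now $\nu$-almost every $u\in A$ lies in the range of $S$, so $\langle\xi,u\rangle^2\le\langle S\xi,\xi\rangle\langle S^+u,u\rangle$. On the event $W\le1/2$, this gives
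$$\Psi_A(\xi)\ge\frac2{\pi^2}\int_A\mathbf 1_{|\langle\xi,u\rangle|\le\pi}\langle\xi,u\rangle^2\nu(du)\ge\frac2{\pi^2}(1-W)\langle S\xi,\xi\rangle\ge\frac1{\pi^2}\langle S\xi,\xi\rangle .$$
On this event the integrand of $Z(r)$ is therefore at most that of $Z(2r)$. The claim follows.

Choose the least $n\ge0$ with $2^n\ge r_0T$, and put $r=2^{-n}r_0$. For $|\xi|\le T$ and $|u|\le r$ we have $|\langle\xi,u\rangle|\le1$. Hence
$$I_s(T)\le Z(r)\le2^nZ(r_0)\le2r_0T\Big(\frac{\pi^3}{sar_0^2}\Big)^{K/2}.$$
Finally, $sa\ge4\ln8>\pi^3/4$. ■

**Proof of Theorem 3.2.** If $y<1$, the result follows from Lemma 6.1(a) with $g=|\phi|^s$. Assume that $y\ge1$. Put $r=2\pi/T$, $\Psi_1=\Psi_{\{|u|\le r\}}$ and $g=\exp\{-s\Psi_{\{|u|>r\}}\}$, so that $|\phi|^s=e^{-s\Psi_1}g$.

The function $w(x)=(1-\cos x)/x^2$ decreases on $[0,2\pi]$ and vanishes at $2\pi$. If $t=|\xi|\ge T$ and $|u|\le2\pi/t$, then
$$1-\cos\langle\xi,u\rangle\ge\langle\xi,u\rangle^2w(t|u|)=\langle\xi,u\rangle^2\int_{t|u|}^{2\pi}|w'(x)|\,dx .$$
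By Fubini's theorem and the monotonicity of $H$,
$$s\Psi_1(\xi)\ge s\int_0^{2\pi}|w'(x)|\langle\Sigma(x/t)\xi,\xi\rangle\,dx\ge sH(r)\int_0^{2\pi}x^2|w'(x)|\,dx=y.\tag{3}$$

Let $E=\{\xi:s\langle\Sigma(r)\xi,\xi\rangle\le1\}$. On $E$ we have $s\Psi_1\le1/2$. By (3), $E$ lies in the ball of radius $T$, and thus $\int_Eg\le e^{1/2}I_s(T)$.

Cover the ball of radius $2T$ by $C_K$ balls of diameter $T/2$. Let $v\ge1$, and suppose that $\xi$ and $\eta$ lie in one of these balls and both satisfy $s\Psi_1\le v$. Then $|\langle\xi-\eta,u\rangle|\le\pi$ for $|u|\le r$, and subadditivity gives
$$\frac{2s}{\pi^2}\langle\Sigma(r)(\xi-\eta),\xi-\eta\rangle\le s\Psi_1(\xi-\eta)\le4v.$$
So $\{|\xi|\le2T:s\Psi_1(\xi)\le v\}$ is covered by $C_K$ translates of $\pi\sqrt{2v}\,E$. By Lemma 6.1(a), the integral of $g$ over this set is at most $C_Kv^{K/2}I_s(T)$.

Split the shell $T<|\xi|\le2T$ according to the value of $s\Psi_1$, which is at least $y$ by (3). We obtain
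$$I_s(2T)-I_s(T)\le C_KI_s(T)\sum_{k\ge0}e^{-y-k}(y+k+1)^{K/2},$$
and the result follows. ■

**Proof of Corollary 3.3.** For $T=2^j$ with $j\ge3$, we have $y=s\beta\ln j+O(1)$. Theorem 3.2 gives
$$I_s(2^{j+1})-I_s(2^j)\le C(\ln j)^{K/2}j^{-s\beta}I_s(2^j).$$
The coefficients are summable and $I_s(8)\le C$, so $I_s$ is bounded. Summing over $j\ge\lfloor J\rfloor$ gives the tail bound. The last statement follows from Plancherel's theorem. ■

### 6.3 Proofs of Theorem 4.1, Theorem 4.2 and Proposition 5.4

We begin with a standard thresholding estimate. Let $D=\phi_N(\xi)-\phi(\xi)$. Then $\mathrm E|D|^2\le1/N\le\tau^2$, and Hoeffding's inequality gives $\Pr\{|D|>\tau/2\}\le4e^{-N\tau^2/16}$.

If $|\phi|\ge\tau/2$, we use $|\widetilde\phi-\phi|\le|D|+\tau$. Otherwise we use $|\widetilde\phi-\phi|^2\le|\phi|^2+4\cdot\mathbf 1_{|D|>\tau/2}$. In both cases,
$$\mathrm E|\widetilde\phi(\xi)-\phi(\xi)|^2\le16\min\{|\phi|^2,\tau^2\}+16\big(N(1+|\xi|)\big)^{-K-1}.$$

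Put $k=1$ for $\mathcal F=\mathcal L$ and $k=0$ for $\mathcal F=\mathcal B$. For $f\in\mathcal F$, the function $f\chi$ has Sobolev $W^{k,2}$ norm at most $C(\ln N)^{K/2}$. Also $\int(1-\chi)\,d\mu\le M/N$. Parseval's identity and the Cauchy–Schwarz inequality yield
$$\mathrm E\sup_{f\in\mathcal F}\big|\widehat{\mathrm E}f-\mathrm Ef\big|\le C(\ln N)^{K/2}\left(\frac1N+\int\frac{\min\{|\phi|^2,\tau^2\}}{(1+|\xi|^2)^k}\,d\xi\right)^{1/2}.\tag{4}$$
For $k=0$, finiteness of the integral implies that $\mu$ has a square integrable density, which justifies Parseval's identity. For $k=1$, the identity follows by mollifying $\mu$, because $f\chi$ is continuous and bounded.

**Proof of Theorem 4.1.** Let $s=4\ln(8K)/a$. If $s>2$, the bound is trivial. Otherwise,
$$\min\{|\phi|^2,\tau^2\}\le|\phi|^s\tau^{2-s}\le CN^{-1+s/2}(\ln N)\,|\phi|^s\ln(e+|\xi|).$$
By Theorem 3.1,
$$\int\frac{|\phi|^s\ln(e+|\xi|)}{1+|\xi|^2}\,d\xi\le C\sum_{j\ge0}(j+1)4^{-j}I_s(2^j)\le C .$$
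Insert these estimates in (4), and note that $s/4=\ln(8K)/a$. ■

**Proof of Theorem 4.2.** Fix $s\in(1/\beta,2)$ and let $J=N^{1/(2\beta+1)}$. For $|\xi|\le2^J$ we have $\tau^2\le CJ(\ln N)/N$. Corollary 3.3, with exponents $s$ and $2$, gives
$$\int\min\{|\phi|^2,\tau^2\}\,d\xi\le C_s\Big(\frac{J\ln N}N\Big)^{1-s/2}+CJ^{1-2\beta}(\ln J)^{K/2}.$$
Since $s$ can be arbitrarily close to $1/\beta$, the left side is at most $N^{-(2\beta-1)/(2\beta+1)+o(1)}$. Now apply (4). ■

**Proof of Proposition 5.4.** Fix $\delta\in(0,1)$. Theorem 3.2, with $H(r)=\inf_{r'\le r}h(r')$, gives $I_2(T)\le C_\delta T^\delta$ for $T\ge1$.

Fix a probability density whose Fourier transform is supported in the unit ball, and a radius $L$ within which it has mass at least $1/2$. Let $k_r$ be its dilation by $r$. Let $U_r$ be the union of the balls of radius $r$ around the samples. By the Cauchy–Schwarz inequality,
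$$\tfrac12\mu(U_r)\le\int_{U_{(L+1)r}}\mu*k_r\,dx\le C\big(Nr^KI_2(1/r)\big)^{1/2}.$$
Thus $\mu(U_r)\le1/2$ for $r=c_\delta N^{-1/(K-\delta)}$. The loss $f(x)=\min\{r,\min_n|x-\mathbf z_n|\}$ then has $\mathrm E_Nf=0$ and $\mathrm Ef\ge r/2$. ■

### 6.4 Tools for the Lower Bounds

For a finite signed measure $\sigma$, put $\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\sigma|$. Both loss classes are translation invariant, so every finite signed measure $m$ satisfies
$$\|\sigma*m\|_{\mathcal F}\le\|\sigma\|_{\mathcal F}\,|m|(\mathbb R^K).\tag{5}$$
We use the following consequence of Fano's inequality (Tsybakov, 2009, Chapter 2), in which the Kullback–Leibler divergence has been bounded by the $\chi^2$ divergence.

**Lemma 6.2** *Let $\mu_\omega\in\mathcal P(H,M)$ for $\omega\in\Omega$, where $16\le|\Omega|<\infty$. Assume that $\|\mu_\omega-\mu_{\omega'}\|_{\mathcal F}\ge\varepsilon$ for $\omega\ne\omega'$. Assume also that some probability measure $\mu_0$ satisfies $N\chi^2(\mu_\omega\|\mu_0)\le\frac14\ln|\Omega|$ for all $\omega$. Then $\mathcal R_N(\mathcal F,H)\ge\varepsilon/4$.*

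Let $\Theta=\{-\frac12,\frac12\}^K$ and $\|b\|_*^2=\int b(x)^2e^{|x|_1}dx$. Plancherel's theorem and Minkowski's inequality give
$$\|b\|_*^2\le\sum_{\theta\in\Theta}\int|\widehat b(\xi-i\theta)|^2d\xi,\qquad \|b*m\|_*\le\|b\|_*\int e^{|x|_1/2}\,d|m|.\tag{6}$$

Let $q$ be a symmetric ID distribution with zero Gaussian component and characteristic function $\phi_q>0$. Suppose that its Lévy measure $\rho$ is supported in $\{|u|\le\pi\}$ and that $\int|u|\,d\rho\le C$. Then, for $\theta\in\Theta$,
$$|\phi_q(\xi-i\theta)|\le\phi_q(\xi)\exp\int|e^{\langle\theta,u\rangle}-1|\,\rho(du)\le C\phi_q(\xi).\tag{7}$$
Taking $\xi=0$ shows that $\int e^{|x|_1/2}dq\le C$.

Finally, let $\Pi$ be the compound Poisson distribution with Lévy density $\lambda(x)=2^{-K}e^{-|x|_1}$. The measure $\mu_0=q*\Pi$ dominates $e^{-1}q*\lambda$, whose density is at least $ce^{-|x|_1}$. Hence, whenever $\mu-\mu_0$ has a Lebesgue density,
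$$\chi^2(\mu\|\mu_0)\le C\|\mu-\mu_0\|_*^2 .\tag{8}$$

### 6.5 Proof of Theorem 5.1

Let $q=q_a$ be as in Example 2.3, and write $\phi_q=e^{-\Psi}$. We hide unknown signs at many frequencies where $\phi_q$ is large.

*Frequencies.* Let $\mathcal D$ be either $\{e_1,\dots,e_K\}$ or $\{0,1\}^K$. Put $d=\ln|\mathcal D|$. Put $y=6\pi a$ in the first case and $y=6\pi aK$ in the second.

Let $n$ be large. The vectors $\sum_{l=0}^{n-1}2^lx_l$ with $x_l\in\mathcal D$ are distinct, and by (1) they satisfy $\Psi\le yn$. By the pigeonhole principle, there are $v\in[0,yn]$ and a set $\Lambda$ of nonzero vectors of this form such that
$$D:=|\Lambda|\ge e^{dn}/(Cn),\qquad v\le\Psi\le v+1\ \text{ on }\Lambda .$$

*Hypotheses.* For $\omega\in\{-1,1\}^\Lambda$, let
$$P_\omega(x)=D^{-1/2}\sum_{\xi\in\Lambda}\omega_\xi\sin\langle\xi,x\rangle.$$
This function is periodic and $e^{O(n)}$-Lipschitz. Hoeffding's inequality on a net of size $e^{O(n)}$ shows that $\sup|P_\omega|\le n$ for at least half of the sign vectors. A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all sign vectors. We can therefore choose greedily a set $\Omega$ of at least $e^{D/8}/2$ vectors with $\sup|P_\omega|\le n$ and mutual Hamming distances at least $D/4$.

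Choose $c_K>0$ with $c_Ke^{-|x|^2/2}\le\lambda(x)/8$ for all $x$, and define
$$G_\omega=n^{-1}c_Ke^{-|x|^2/2}P_\omega,\qquad g_\omega=e^{v-yn}G_\omega,\qquad g_0=0 .$$
Then $g_\omega$ is odd and $|g_\omega|\le\lambda/8$. Let $\Pi_\omega$ be compound Poisson with Lévy density $\lambda+g_\omega$, and let $\mu_\omega=q*\Pi_\omega$. These distributions lie in $\mathcal P(a,M)$ when $M$ exceeds a constant depending on $K$ and $a$.

For $\omega,\omega'\in\Omega\cup\{0\}$ and $g=g_\omega-g_{\omega'}$, the identity $\int g=0$ gives
$$\mu_\omega-\mu_{\omega'}=(q*g)*m,\qquad m=\Pi_{\omega'}*\sum_{k\ge0}\frac{g^{*k}}{(k+1)!}.\tag{9}$$
We have $\int e^{|x|_1/2}d|m|\le C$. Since $\|g\|_1\le1/4$, the series is within $1/2$ of the unit mass at the origin in total variation norm. The measure $\Pi_{\omega'}$ has a convolution inverse of norm at most $e^2$. Hence $m$ has a convolution inverse of norm at most $2e^2$.

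*A Fourier estimate.* Let $G=e^{-|x|^2/2}\sum_{\xi\in\Lambda}c_\xi\sin\langle\xi,x\rangle$ with $\sum c_\xi^2\le C$, and let $\theta\in\Theta\cup\{0\}$. Since $\sum_{k\in\mathbb Z^K}e^{-|\eta-k|^2/2}\le C$, the Cauchy–Schwarz inequality gives
$$|\widehat G(\eta-i\theta)|^2\le C\sum_{\xi\in\Lambda}c_\xi^2\big(e^{-|\eta-\xi|^2/2}+e^{-|\eta+\xi|^2/2}\big).$$
We also have $\Psi(\eta)\le C|\eta|$. For $\xi\in\pm\Lambda$ and any $\varepsilon>0$, subadditivity gives
$$|\Psi(\eta)-\Psi(\xi)|\le2\sqrt{yn\Psi(\eta-\xi)}+\Psi(\eta-\xi)\le\varepsilon n+C_\varepsilon|\eta-\xi| .$$
Combining the two bounds, for each fixed real $t$,
$$\int\phi_q(\eta)^t\,|\widehat G(\eta-i\theta)|^2\,d\eta\le e^{-tv+o(n)}.\tag{10}$$

*Divergence.* By (6)–(9), and (10) with $t=2$,
$$\chi^2(\mu_\omega\|\mu_0)\le C\|q*g_\omega\|_*^2\le e^{-2yn+o(n)} .$$

*Separation.* Let $\omega\ne\omega'$ in $\Omega$, and put $G=G_\omega-G_{\omega'}$ and $g=e^{v-yn}G$. The sines are orthogonal on $[-\pi,\pi]^K$, so $\|G\|_2^2\ge c/n^2$. By the Cauchy–Schwarz inequality and (10) with $t=-1$,
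$$\int G\,(q*g)\,dx=\frac{e^{v-yn}}{(2\pi)^K}\int\phi_q|\widehat G|^2\ge\frac{e^{v-yn}}{(2\pi)^K}\cdot\frac{\big(\int|\widehat G|^2\big)^2}{\int\phi_q^{-1}|\widehat G|^2}\ge e^{-yn-o(n)} .$$
We have $|G|\le C$, and Bernstein's inequality for trigonometric polynomials gives $|\nabla G|\le C2^n$. Thus $\frac12+c2^{-n}G\in\mathcal L$. Since $q*g$ has integral zero, (5) and the invertibility of $m$ give
$$\|\mu_\omega-\mu_{\omega'}\|_{\mathcal L}\ge c\|q*g\|_{\mathcal L}\ge e^{-(y+\ln2)n-o(n)} .$$

*Conclusion.* For any $\varepsilon>0$ and large $N$, Lemma 6.2 applies with $n=\lceil(1+\varepsilon)(\ln N)/(2y+d)\rceil$. Therefore
$$\mathcal R_N(\mathcal L,H)\ge N^{-\frac{y+\ln2}{2y+d}-o(1)}=N^{-\frac12+\frac{d-\ln4}{4y+2d}-o(1)} .$$
The two choices of $\mathcal D$ give the two terms in $\gamma$. The first is at least $c_0\min\{1,(\ln K)/a\}$ for $K\ge16$, and the second is for $3\le K\le16$. ■

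### 6.6 Proof of Theorem 5.3

The upper bound on the risk follows from Theorem 4.2 and $\mathcal R_N\le1$. It suffices to prove the lower bound for $\beta>1/2$. Indeed, the classes grow as $\beta$ decreases, and the value of $M$ required below is uniform over $\beta\in(1/2,1]$.

We first work on $\mathbb R$. We round the jumps to a sequence of finer and finer lattices, each of which creates a peak of $\phi$ at an unknown frequency.

*Hypotheses.* Let $\rho_0(du)=H_\beta(|u|)\,du/|u|$ on $[-1,1]$, and put $V_0(du)=u^2\rho_0(du)$. Then $V_0([-r,r])\ge r^2H_\beta(r)$ for $r\le1$. For large $J$, put
$$m=\lfloor J/(4\ln J)\rfloor,\qquad T_k=e^JJ^{4(k-1)}\quad(1\le k\le m).$$
Given $\omega\in\prod_k[T_k,2T_k]$, let $\delta_k=2\pi/\omega_k$ and $\delta_{m+1}=0$. Then $e^J\le\omega_k\le e^{2J}$ and $\delta_{k+1}\le J^{-3}\delta_k$.

Let $R_k$ fix each $u$ with $|u|<\delta_k$, and round every other $u$ toward zero to a multiple of $\delta_k$. Put $R^{(k)}=R_k\circ\dots\circ R_1$ and $R=R^{(m)}$, with $R^{(0)}$ the identity. We have
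$$|Ru-R^{(k)}u|\le2\delta_{k+1},\qquad |u|/3\le|Ru|\le|u|.\tag{11}$$
For the lower bound in (11), note that the first rounding that applies removes at most $|u|/2$, and the later ones remove at most $2J^{-3}|u|$. By induction on $k$, $R^{(k)}u$ is a nonzero multiple of $\delta_k$ if $|u|\ge\delta_k$, and equals $u$ otherwise.

Let $V_\omega$ be the image of $V_0$ under $R$, and put $\rho_\omega(du)=u^{-2}V_\omega(du)$. Let $q_\omega$ and $q_0$ be the symmetric ID distributions with zero Gaussian component and Lévy measures $\rho_\omega$ and $\rho_0$. Denote their characteristic functions by $\phi_\omega$ and $\phi_0$. By (11), their activity is at least $H_\beta$, and $\int|u|\,d\rho_\omega\le C$. By Corollary 3.3 they have densities, which we denote by the same letters.

*Peaks.* With $w(x)=(1-\cos x)/x^2$, we have
$$-\ln\phi_\omega(\omega_k)=\int\omega_k^2\,w(\omega_kRu)\,V_0(du).$$
If $|u|\ge\delta_k$, then $\omega_kRu$ is within $4\pi J^{-3}$ of $2\pi\mathbb Z$. By (11), this region contributes at most $CJ^{-6}\rho_0(|u|\ge\delta_k)\le CJ^{-5}\ln J$.

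On $\{|u|<\delta_k\}$ we use that $w$ is Lipschitz. Replacing $Ru$ by $u$ changes the integral by at most $C\omega_k^3\delta_{k+1}V_0([-\delta_k,\delta_k])\le CJ^{-3}\ln J$. What remains is
$$2\int_0^{2\pi}\frac{1-\cos x}x\,H_\beta(x/\omega_k)\,dx\le\beta\ln J+C .$$
Consequently,
$$\phi_\omega(\omega_k)\ge cJ^{-\beta}\qquad(1\le k\le m).\tag{12}$$

*Closeness.* Let $\zeta=\theta+i\xi$ with $\theta=\pm1/2$. Then
$$\phi_\omega(\xi-i\theta)=\exp\int\frac{\cosh(\zeta u)-1}{u^2}\,V_\omega(du).$$
On $[-1,1]$ the integrand is $C|\zeta|^3$-Lipschitz in $u$, and $|Ru-u|\le Ce^{-J}$. For $|\xi|\le e^{J/10}$, it follows that
$$|\phi_\omega(\xi-i\theta)-\phi_0(\xi-i\theta)|\le Ce^{-7J/10}.$$
For $|\xi|>e^{J/10}$, we apply (7) and Corollary 3.3 with $s=2$ to each function separately. By (6),
$$\|q_\omega-q_0\|_*^2\le CJ^{1-2\beta}\ln J.\tag{13}$$
The same tools show that $\|q_0\|_*\le C$.

*Packing.* Draw $\omega$ and $\omega'$ independently and uniformly from $\prod_k[T_k,2T_k]$. Call $k$ bad if $\phi_{\omega'}(\omega_k)>e^{-J/4}$. Given $\omega'$, these events are independent. Since $\int\phi_{\omega'}^2\le C$, each has probability at most $Ce^{-J/2}$.

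The probability that more than $m/2$ indices are bad is thus at most $2^m(Ce^{-J/2})^{m/2}\le e^{-mJ/5}$. By a union bound, there is a family $\Omega$ of $\lfloor e^{mJ/11}\rfloor$ vectors in which every ordered pair of distinct members has at most $m/2$ bad indices.

*Separation.* Fix such a pair. Let $\Delta=q_\omega-q_{\omega'}$, and let $F(x)$ be the sum of $\cos(\omega_kx)$ over the indices that are not bad. By (12),
$$\int F\Delta\,dx\ge cmJ^{-\beta}.$$
A signed sum of four of the $\omega_k$ either cancels in pairs or has modulus at least $\omega_1/2$. Since $\int\cos(tx)e^{-|x|}dx=2/(1+t^2)$, we obtain $\int F^4e^{-|x|}dx\le Cm^2$.

Put $A=\sqrt m\,(\ln J)^2$. By (13) and $J\le Cm\ln J$,
$$\int_{|F|>A}|F\Delta|\,dx\le\frac{\|\Delta\|_*}A\Big(\int F^4e^{-|x|}dx\Big)^{1/2}\le\frac{CmJ^{-\beta}}{\ln J}.$$
For large $J$, the region $\{|F|\le A\}$ must therefore carry at least half of $\int F\Delta\,dx$. Hence
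$$\|\Delta\|_1\ge cmJ^{-\beta}/A=J^{1/2-\beta-o(1)}.\tag{14}$$

*Conclusion.* On $\mathbb R^K$, let $\mu_\omega=(q_\omega\otimes q_0^{\otimes(K-1)})*\Pi$ for $\omega\in\Omega\cup\{0\}$. These distributions have activity at least $H_\beta$, and by (7) they lie in $\mathcal P(H_\beta,M)$ for large $M$. By (6), (8) and (13),
$$\chi^2(\mu_\omega\|\mu_0)\le CJ^{1-2\beta}\ln J.$$
The measure $\Pi$ has a convolution inverse of norm at most $e^2$. So (5) and (14) give $\|\mu_\omega-\mu_{\omega'}\|_{\mathcal B}\ge J^{1/2-\beta-o(1)}$.

Since $\ln|\Omega|\ge cJ^2/\ln J$, Lemma 6.2 applies for large $N$ with $J=N^{1/(2\beta+1)}(\ln N)^2$. It yields
$$\mathcal R_N(\mathcal B,H_\beta)\ge J^{1/2-\beta-o(1)}=N^{-\frac12+\frac1{2\beta+1}-o(1)}.$$
■

## 7 Conclusion

ID distributions with zero Gaussian component can be learned much faster than generic distributions when small jumps are present in all directions and at all scales. The gain comes from sparsity of the characteristic function, and the empirical risk cannot exploit it. For Lipschitz losses, activity of order $\ln K$ removes the dimension from the rate exponent, and any diverging activity gives a nearly parametric rate. For bounded measurable losses, the transition occurs at activity of order $\ln\ln(1/r)$, where we found the exact minimax exponent.

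Our constants and logarithmic factors depend on $K$, and we make no claim about computational cost. The exact exponent for Lipschitz losses at a fixed activity level remains open.
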